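\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{coNP/poly}}

\title{On the Limits of Compression for Fair Clustering in Metric Spaces:\\ Tight Thresholds of 3 and 9}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair clustering, every cluster has to respect prescribed bounds on the share of each group of points. Bandyapadhyay, Fomin and Simonov [ICALP, 2021] constructed small coresets for this problem. In Euclidean space, their coreset yields a small instance that is equivalent to the input up to a factor of $1+\epsilon$. In general metrics, the set $F$ of candidate centers must be shrunk too, and the known methods then lose a factor of $3$ for $k$-median and $9$ for $k$-means.

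We prove that these factors are optimal when no violation of fairness is allowed. Unless $\collapse$, no randomized polynomial-time preprocessing achieves a smaller factor with $\mathrm{poly}(k,\ell)\cdot n^{1-\delta}$ bits, for any fixed $\delta>0$. Here $n$ counts the points and candidate centers, and $\ell$ is the number of groups, which are disjoint. Thus the necessary size jumps at the threshold from polylogarithmic to almost linear in $n$. If every point is also a candidate center, the thresholds are $2$ and $4$. The same bounds hold unconditionally for streaming algorithms that make $n^{o(1)}$ passes over $F$. For overlapping groups, the compression thresholds $3$ and $9$ persist for large constant $k$, where the problem has an exact fixed-parameter algorithm.
\end{abstract}

\section{Introduction}

An instance of metric clustering consists of a set $P$ of points, a set $F$ of candidate centers and an integer $k$. We have to choose $k$ centers and assign the points to them, minimizing the sum of distances ($k$-median) or of squared distances ($k$-means). Fairness constraints were brought to this setting by Chierichetti et al.~\cite{CKLV}. We use the $(\alpha,\beta)$-fair model of Bercea et al.~\cite{Bercea} and Bera et al.~\cite{Bera}. There are $\ell$ groups of points, and the share of group $i$ in each cluster must lie between $\beta_i$ and $\alpha_i$. We write $\Gamma$ for the number of distinct patterns of group membership, and $n=|P|+|F|$.

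Bandyapadhyay, Fomin and Simonov~\cite{BFS} showed that $P$ can be replaced by a \emph{universal coreset} of $\Gamma(k\log n/\epsilon)^{O(1)}$ weighted points. In $\mathbb{R}^d$, where centers may be placed anywhere, the coreset is a complete instance. They use this to reduce fair clustering to a small instance at a loss of $1+\epsilon$ \cite[Section 9.1]{BFS}, and to get a streaming $(1+\epsilon)$-approximation \cite[Section 12]{BFS}.

In a general metric, the coreset leaves $F$ as large as it was. The metric algorithm of \cite[Section 10]{BFS} deals with $F$ by looking only at a few centers around each coreset point. This step is responsible for its factors $3+\epsilon$ and $9+\epsilon$. Jaiswal and Kumar~\cite{JK} later built summaries of both $P$ and $F$ with the same factors, and asked whether the factors can be lowered. So it is natural to ask whether the reduction to a small instance extends to general metrics, with factor $1+\epsilon$ or at least with some factor below $3$.

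\subsection{Our Results and Contributions}

We answer this question in the negative. Let $z=1$ for $k$-median and $z=2$ for $k$-means. An \emph{approximate compression} maps an instance to a short string in polynomial time. A solver of unlimited power sees only this string, and its reply is converted to a solution in polynomial time (Definition~\ref{def:comp}). The string need not describe a subset of the input, and it may depend on $\alpha$ and $\beta$.

\begin{theorem}[\textbf{Informal}]\label{thm:informal}
Unless $\collapse$, $(\alpha,\beta)$-fair clustering with disjoint groups has no $(3^z-\epsilon)$-approximate compression of size $(k\ell)^{O(1)}n^{1-\delta}$, for any fixed $\epsilon,\delta>0$. On instances with $P\subseteq F$, the same holds for the factor $2^z-\epsilon$.
\end{theorem}

The formal version is Theorem~\ref{thm:main}. Both the factors and the exponent of $n$ are best possible (see Table~\ref{tab}). In particular, improving the factor from $3.01$ to $2.99$ costs essentially the same power of $n$ as improving it to $1.01$.

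\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
factor & size that suffices (Prop.~\ref{prop:upper}) & size that does not (Thm.~\ref{thm:main})\\\hline
constant above $\rho$ & $(k\ell\log n)^{O(1)}$ & \\
constant in $(1,\rho)$ & $(k\ell\log n)^{O(1)}\cdot n$ & $(k\ell)^{O(1)}\cdot n^{1-\delta}$
\end{tabular}
\caption{Compression with disjoint groups. Here $\rho=3^z$ in general and $\rho=2^z$ if $P\subseteq F$. The upper bounds follow from \cite{BFS}. The lower bound holds unless $\collapse$.}
\label{tab}
\end{table}

The same construction gives a lower bound that needs no assumption. Suppose an algorithm knows everything except $F$, which it reads as a stream. If it beats the threshold, then its space times its number of passes is $n^{1-o(1)}$ (Theorem~\ref{thm:stream}).

Our last result separates compression from running time. For overlapping groups, the bound $3^z-\epsilon$ holds already for a constant $k=k(\epsilon)$, with all $\alpha_i=1/2$ and $\beta_i=0$ (Theorem~\ref{thm:const}). For constant $k$, trying all sets of centers with the assignment algorithm of \cite[Theorem 8.2]{BFS} finds an \emph{optimal} solution in time $\Gamma^{O(\Gamma)}(n\ell)^{O(1)}$.

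In all three results, solutions have to satisfy the fairness constraints exactly, and the number of groups grows with the instance.

\subsection{Comparison with Related Work}

The closest work is that of Jaiswal and Kumar~\cite{JK}. Their \emph{universal weak coresets} consist of $\Gamma(k/\epsilon)^{O(1)}$ points and centers. They achieve the factor $3^z+\epsilon$, and $2^z+\epsilon$ when $P\subseteq F$, using the sampling analysis of Goyal, Jaiswal and Kumar~\cite{GJK}. Such a summary has to work without knowing the constraints. Theorem~\ref{thm:informal} excludes better factors at polynomial size even for a summary tailored to one known set of constraints.

The coreset bounds of \cite{BFS} have been improved in \cite{BCJ,HLLW,PSSW,PSS}, and \cite{PSS} also proves lower bounds for capacitated clustering. These results concern the number of points of $P$ that must be kept. They leave open what happens to $F$.

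To our knowledge, the best previous barrier for our question comes from unconstrained clustering. Under Gap-ETH, the factors $1+2/e$ for $k$-median and $1+8/e$ for $k$-means cannot be beaten in FPT time~\cite{CGKLL}, and hence not by an approximate kernel. Unconstrained $k$-median cannot give a barrier at $3$, as it has a polynomial-time $(1+\sqrt3+\epsilon)$-approximation~\cite{LS}. Much stronger NP-hardness of approximation is known for pairwise fairness with overlapping groups~\cite{BCFJMV}. However, NP-hardness alone does not exclude a compression, whose solver is unbounded.

\subsection{Other Related Work}

Approximate kernels, and gap-creating compositions for ruling them out, are due to Lokshtanov et al.~\cite{LPRS}. They build on the lower bounds of Fortnow and Santhanam~\cite{FS} and of Dell and van Melkebeek~\cite{DvM}. Drucker~\cite{Drucker} treated randomized compression. Bandyapadhyay et al.~\cite{BFGPS} brought approximate kernels to clustering, giving a $2$-approximate kernel for clusters of equal size.

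\paragraph{Organization.} Section~\ref{sec:prelim} contains the definitions and upper bounds, and Section~\ref{sec:tech} an overview. We prove the main theorem in Section~\ref{sec:main}, using a gadget that is built in Section~\ref{sec:gadget}. Sections~\ref{sec:const} and~\ref{sec:stream} treat constant $k$ and streaming. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

The sets $P$ and $F$ lie in a finite metric space with distance $d$. Several points of $P$ may share a position, and $P\subseteq F$ means that every occupied position is in $F$. Distances and the entries of $\alpha,\beta$ are fractions whose numerators and denominators are at most $n^{O(1)}$. The groups are $P_1,\dots,P_\ell\subseteq P$. A cluster $A\subseteq P$ is \emph{fair} if $\beta_i|A|\le|A\cap P_i|\le\alpha_i|A|$ for all $i$.

A \emph{solution} partitions $P$ into at most $k$ fair clusters and gives each a center in $F$. A point $p$ with center $c$ costs $d(p,c)^z$, and $\OPT$ is the least total cost. A union of disjoint fair clusters is fair. So we merge clusters that have the same center.

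\begin{definition}\label{def:comp}
A \emph{$c$-approximate compression} consists of two randomized polynomial-time algorithms with shared random bits, and an arbitrary function with polynomially bounded output length, called the solver. The first algorithm maps an instance to a string. The second receives the instance and the solver's value on that string. On every feasible instance, it returns a solution of cost at most $c\cdot\OPT$ with probability at least $1/2$. The \emph{size} is a worst-case bound on the length of the string.
\end{definition}

Every approximate kernel in the sense of \cite{LPRS} is such a compression. The next proposition is implicit in \cite{BFS,JK}.

\begin{proposition}\label{prop:upper}
Let $\kappa=k\ell\Gamma\log n/\epsilon$. There is a $(1+\epsilon)$-approximate compression of size $\kappa^{O(1)}|F|$ and a $(3^z+\epsilon)$-approximate compression of size $\kappa^{O(1)}$. If $P\subseteq F$, the latter is $(2^z+\epsilon)$-approximate.
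\end{proposition}

\begin{proof}
By \cite[Sections 5 and 7]{BFS}, we can compute in polynomial time a weighted set $W\subseteq P$ of size $\kappa^{O(1)}$ that has the following property with high probability. Take any $k$ centers $C\subseteq F$ and any integer $k\times\Gamma$ matrix $M$ prescribing how many points of each membership pattern go to each center. Then the cheapest assignments of $W$ and of $P$ that obey $M$ have the same cost up to a factor of $1\pm\epsilon$.

Send $W$, the constraints, and the distances from $W$ to a set $F'\subseteq F$. The solver returns the best $C\subseteq F'$ and fair $M$, and minimum-cost flow gives an assignment of $P$. The choice $F'=F$ proves the first claim.

For the other claims, let $F'$ contain a nearest center to each point of $W$. Given $c\in F$, let $y\in W$ be closest to $c$, and let $c'\in F'$ be nearest to $y$. Every $x\in W$ has $d(x,c')\le d(x,c)+d(c,y)+d(y,c')\le3d(x,c)$. If $P\subseteq F$, the third term is zero. It remains to rescale $\epsilon$.
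\end{proof}

Fix an NP-complete language $\cL$ that contains $0^s$ for every $s$. We use the following randomized form of the criterion of \cite{FS,DvM}. Its proof is in the Appendix.

\begin{lemma}\label{lem:or}
Let $t=t(s)$ be polynomially bounded. Suppose a randomized polynomial-time algorithm receives $u_1,\dots,u_t\in\{0,1\}^s$ and makes one query of length $o(t/s)$ to a solver. Suppose it never accepts if no $u_i$ is in $\cL$, and accepts with probability at least $1/2$ otherwise. Then $\collapse$.
\end{lemma}

\section{Our Techniques}\label{sec:tech}

We discuss $k$-median. Each of $t$ strings $u_i$ contributes a family of candidate centers that encodes it. The points and the fairness constraints do not depend on these strings. They force every cheap solution to guess a string $u\in\cL$ together with a witness, and to arrange the points according to $u$. The centers that encode $u$ serve this arrangement at cost about $1$ per point. All other centers, used together in any way, must cost about $3$ per point. There are two difficulties.

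\paragraph{Making disjoint groups check a witness.}
A group with $\alpha_i=1/\pi$ and $\beta_i=0$ only requires that $\sum_c\lfloor\sigma_c/\pi\rfloor\ge|P_i|$, where the $\sigma_c$ are the cluster sizes. We create one large cluster for each literal of a formula and one prime $\pi$ for each clause. By the Chinese remainder theorem, we can make only the clusters of that clause have sizes near multiples of $\pi$. The inequality then says that the clause is satisfied. The same effect lets a variable open a \emph{port}, which is room for one more point of a given color. Encoding clauses by primes is a classical idea, going back at least to Stockmeyer and Meyer~\cite{SM}.

\paragraph{Reaching the factor 3.}
The usual metric with distances $1$ and $3$ \cite{GK} is not enough. The constraints cannot say which points of a group go to a given center. A wrong center could take its nearby points at cost $1$, and leave the others to be rearranged at cost $3$.

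We therefore place the clusters on a grid. The ports on its boundary force the points of color $\chi$ to be displaced from their centers by a vector $v_\chi$ \emph{on average}. Measure displacement in the direction of $v_\chi$. From a wrong center, distance $1$ gives almost no displacement, distance $3$ gives at most about one unit, and distance $5$ about two. Each saving is then paid for elsewhere, and the average distance stays near $3$. This needs the vectors used by a wrong center to be almost orthogonal to $v_\chi$. The polynomial designs of Nisan and Wigderson~\cite{NW} provide such vectors in a dimension so low that the grid has only $t^{o(1)}$ cells.

\section{The Lower Bound in the Disjoint Group Case}\label{sec:main}

Let $\rho$ be either $3^z$ or $2^z$. Whenever $\rho=2^z$, we consider only instances with $P\subseteq F$. Our goal in this section is the following.

\begin{theorem}\label{thm:main}
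Fix $\epsilon,\delta\in(0,1)$. Unless $\collapse$, $(\alpha,\beta)$-fair clustering has no $(\rho-\epsilon)$-approximate compression of size $|P|^{O(1)}|F|^{1-\delta}$. This holds for instances with disjoint groups, $\beta=0$ and $k,\ell\le|P|$.
\end{theorem}

Since $n\le2|P||F|$, this implies Theorem~\ref{thm:informal}.

\subsection{The Analysis}

A \emph{message} is a string in $\{0,1\}^h$. Let $\Psi$ be a circuit whose inputs are $B$ messages and some witness bits. A tuple $(\mu_1,\dots,\mu_B)$ is \emph{accepted} if $\Psi$ outputs $1$ on it for some witness. Given sets $T_1,\dots,T_B$ of messages, the tuple \emph{hits} the index $e$ if $\mu_e\in T_e$. In the next lemma, the $o(\cdot)$ terms depend only on $h$.

\begin{lemma}\label{lem:encode}
Let $\Psi$ accept at least one tuple. From $\Psi$ and $T_1,\dots,T_B$ we can construct, in time $(2^hB|\Psi|)^{O(1)}$, a number $Q>0$ and a feasible instance with disjoint groups and $\beta=0$ such that:
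\begin{enumerate}
\item Only $F$ depends on the sets $T_e$. Also, $k,\ell\le|P|\le2^{o(h)}(B|\Psi|)^{O(1)}$ and $|F|\le|P|+2^{o(h)}\sum_e|T_e|$.
\item If some accepted tuple hits every index, then $\OPT\le(1+o(1))Q$.
\item If every accepted tuple hits at most $\zeta B$ indices, then $\OPT\ge(1-\zeta)(\rho-o(1))Q$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the compression exists. Put $\zeta=\epsilon/20$. Let $B$ and $t$ be the least powers of two with $B\ge s/\zeta$ and $t\ge s^a$, for a constant $a$ chosen below. For $u\in\{0,1\}^s$, let $f_u$ be the polynomial over $\mathbb{F}_B$ of degree less than $s$ whose coefficients are the bits of $u$. Identify the indices with $\mathbb{F}_B$ and the messages with $[t]\times\mathbb{F}_B$, so that $h=\log(tB)$.

Let $\Psi$ accept exactly the tuples $\big((i,f_u(e))\big)_{e\in\mathbb{F}_B}$ with $i\in[t]$ and $u\in\cL\cap\{0,1\}^s$. Such a circuit has size $(s\log t)^{O(1)}$. Given $u_1,\dots,u_t$, apply Lemma~\ref{lem:encode} with $T_e=\{(i,f_{u_i}(e)):i\in[t]\}$. Run the compression, and accept if it returns a valid solution of cost at most $(\rho-\epsilon/2)Q$.

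Let $s$ be large. If some $u_i$ is in $\cL$, then the tuple given by $i$ and $u_i$ hits every index. So we accept with probability at least $1/2$. Otherwise $u\ne u_i$ for all $u\in\cL$ and all $i$. Then every accepted tuple hits fewer than $s\le\zeta B$ indices. Hence $\OPT>(\rho-\epsilon/2)Q$, and we reject.

The query has length at most $s^ct^{1-\delta+o(1)}$, where $c$ does not depend on $a$. This is $o(t/s)$ if $a>(c+1)/\delta$, and Lemma~\ref{lem:or} applies.
\end{proof}

To prove Lemma~\ref{lem:encode}, we need a gadget. It is a metric space whose elements are \emph{hubs}, \emph{sites} and \emph{facilities}. Each message $\mu$ owns $r$ facilities. There are $D$ \emph{colors}. Each color has $2r$ \emph{items}, placed at hubs and sites, and $2r$ \emph{ports}, placed at hubs. Every hub holds one item of each color, and every site holds an item. Each message $\mu$ determines a set $O_\mu$ of \emph{open} ports, with exactly $r$ of each color. Let $C_\mu$ consist of the hubs, the facilities \emph{not} owned by $\mu$, and, if $\rho=2^z$, the sites. Moving something over a distance $x$ costs $x^z$.

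\begin{lemma}\label{lem:gadget}
For every $h$, we can build in time $2^{O(h)}$ a gadget with integer distances at most $\Delta$, where $r,D,\Delta\le2^{o(h)}$, and a circuit of size $2^{o(h)}$ that computes $O_\mu$ from $\mu$. There is a number $\lambda$ such that the following hold for every message $\mu$.
\begin{enumerate}
\item[(A)] The items can be moved so that each facility of $\mu$ gets one item of every color, and each port of $O_\mu$ gets one item of its color. The cost is at most $(1+o(1))rD$.
\item[(B)] There is a bijection from $O_\mu$ to $O_{0}$, ignoring colors, of cost $o(rD)$. Here $0$ is the all-zero message.
\item[(C)] There are numbers $\psi(a)$ for the items $a$, and $\phi_\chi(c)$ for the colors $\chi$ and $c\in C_\mu$, all of absolute value at most $\Delta^z/2$, with these properties.
\begin{enumerate}
\item[(C1)] $\sum_\chi\phi_\chi(c)\le\lambda$ for all $c\in C_\mu$, with equality at hubs.
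\item[(C2)] $d(a,c)^z\ge\psi(a)-\phi_\chi(c)$ for every item $a$ of color $\chi$ and every $c\in C_\mu$. If $a$ lies at a hub $o$, then $\psi(a)=\phi_\chi(o)$.
\item[(C3)] $\sum_a\psi(a)-\phi(O_\mu)-r\lambda\ge(\rho-o(1))rD$. Here $\phi(O_\mu)$ is the sum of $\phi_\chi(o)$ over the open ports, $\chi$ and $o$ being the color and the hub of the port.
\end{enumerate}
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:encode}}

\subsubsection{The Construction}

Take $B$ copies of the gadget, called \emph{blocks}. Elements of different blocks are at distance $\Delta$. Put $\bar r=Br$.

\paragraph{The formula.}
Build a CNF formula with one variable for each port, and auxiliary variables. The sets of true port variables in its satisfying assignments are to be exactly the sets obtained from an accepted tuple by taking $O_{\mu_e}$ in each block $e$. The standard translation of circuits gives such a formula of size $2^{o(h)}(B|\Psi|)^{O(1)}$ in which each variable occurs in at most three clauses. Add the clause $y\vee\neg y$ for each variable $y$. Let $V$ be the number of variables.

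For each literal $j$, add a new element to the metric space, called \emph{location} $j$. Attach it to a hub by a pendant edge of length $\eta$. Both literals of a port variable use the hub of that port, and all other literals use one fixed hub. We identify a port with the location of its positive literal.

The set $F$ consists of all locations, all hubs, all sites if $\rho=2^z$, and, in each block $e$, the facilities owned by messages in $T_e$. Let $k=2V+\bar r$.

\paragraph{The parameters.}
A \emph{test} is a set of literals with an \emph{offset}. Each single literal is a test with offset $0$. Each clause is a test with offset $E$, defined below. Let $K$ be the number of tests, and define in this order
\begin{gather*}
w=(2K+2\bar r)\Delta^2+1,\qquad Q=w\bar rD,\qquad S=Dw+2,\qquad E=(\bar r+1)S,\\
U=VE+3Q+2K+2\bar r,\qquad \eta=\frac1{4U(\Delta+1)},\qquad R=\frac{9Q}{\eta^2}+U,\qquad \pi_0=4RS(K+Dw).
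\end{gather*}
Assign the first $K+D$ primes above $\pi_0$ to the tests and colors, and call them $\pi_\tau$ and $\pi_\chi$. The prime of a test is \emph{tied} to the literals of that test, with the offset of the test. The prime of a color is tied to the ports of that color, with offset $E$. Each literal is tied to at least one and at most six primes.

For each literal $j$ we choose a multiple $n_j\ge S\pi_0$ of $S$ with two properties:
\begin{itemize}
\item a prime tied to $j$ with offset $\omega$ divides $n_j+\omega$;
\item none of our other primes has a multiple in $[n_j-R,n_j+R]$.
\end{itemize}
By the Chinese remainder theorem, the divisibility conditions define a residue class modulo $S$ times the product of the tied primes. Consider its first $\pi_0$ members that are at least $S\pi_0$. They are distinct modulo each untied prime, so each such prime excludes at most $2R+1$ of them. As $(K+D)(2R+1)<\pi_0$, one member remains. It is polynomially bounded in $\pi_0$, since at most six primes are tied to $j$.

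For a test or color $g$, let $b_{j,g}=\lfloor(n_j-R)/\pi_g\rfloor$. Since $\pi_g>2R$ and $E\le R$, every integer $\sigma$ with $|\sigma-n_j|\le R$ satisfies
\begin{equation}\label{eq:floor}
\lfloor\sigma/\pi_g\rfloor=
\begin{cases}b_{j,g}+1&\text{if $\pi_g$ is tied to $j$ with offset $\omega$ and $\sigma\ge n_j+\omega$,}\\
b_{j,g}&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{The points.}
The table lists the groups and their upper bounds. Its last column describes a \emph{stock} of exactly $n_j$ points, which we place at location $j$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
group & $\alpha$ & points in the stock of $j$\\\hline
clock & $1/S$ & $n_j/S$\\
$(\chi,i)$, for each color $\chi$ and $i\in[w]$ & $1/S+1/\pi_\chi$ & $n_j/S+b_{j,\chi}$\\
$\tau$, for each test $\tau$ & $1/\pi_\tau$ & $b_{j,\tau}$\\
filler & $1$ & the rest
\end{tabular}
\end{center}
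A stock has at least $n_j/S-(K+Dw)n_j/\pi_0\ge\pi_0/2$ fillers, which is more than we shall ever remove from it. A \emph{packet} consists of one clock point, one filler and one point of each group $(\chi,i)$. It has $S$ points. We complete $P$ in four steps.
\begin{enumerate}
\item For each variable, put $\bar r+1$ packets, that is $E$ points, at its positive literal.
\item For each item, of color $\chi$, put one point of each group $(\chi,1),\dots,(\chi,w)$ at its position.
\item In every block, delete $w$ fillers from each port of $O_0$.
\item At one fixed location, add $\bar r$ spare clock points and $\bar r$ spare fillers. For each test $\tau$, turn one stock filler there into a point of group $\tau$, called its \emph{token}.
\end{enumerate}
Step 2 adds $2Q$ points, step 3 removes $Q$, and $Q+2\bar r=\bar rS$. Hence
\begin{equation}\label{eq:total}
|P|=\sum_jn_j+VE+\bar rS,
\end{equation}
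and the sizes of the groups are
\begin{equation}\label{eq:groups}
|P_{\rm clock}|=\frac{|P|}S,\qquad |P_\tau|=\sum_jb_{j,\tau}+1,\qquad |P_{(\chi,i)}|=\frac{|P|}S+\sum_jb_{j,\chi}+\bar r.
\end{equation}
All parameters are polynomial in $r,D,\Delta,B$ and the size of the formula. Every location, hub and site holds a point of $P$. This gives the running time and part 1 of the lemma.

\subsubsection{The Upper Bound on the Cost}

Suppose an accepted tuple hits every index, and take a satisfying assignment for it. Open the $2V$ locations and, in each block $e$, the $r$ facilities of $\mu_e$. Every point at a location stays there, apart from the following moves.
\begin{itemize}
\item The packets of each variable go to its true literal.
\item Each token is swapped with a filler at a literal of its test. For a clause we use a true literal.
\item The $w$ points of each item move as in (A).
\item Each open port sends $w$ fillers to its partner in $O_0$ under (B).
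\item Each open facility gets one spare clock point and one spare filler.
\end{itemize}
Each open facility now has a packet, which is a fair cluster. The cluster of literal $j$ has size $\sigma_j=n_j+E$ if $j$ is true, and $\sigma_j=n_j$ otherwise. It has $\sigma_j/S$ clock points. By \eqref{eq:floor}, it has at most $\lfloor\sigma_j/\pi_\tau\rfloor$ points of group $\tau$, and exactly $\sigma_j/S+\lfloor\sigma_j/\pi_\chi\rfloor$ points of group $(\chi,i)$. So it is fair too.

If the pendant edges had length zero, the cost would be at most $(1+o(1))Q+(2K+2\bar r)\Delta^2$. At most $U$ points move, and the pendant edges add at most $4\eta(\Delta+1)$ to the cost of each. The total is therefore at most $(1+o(1))Q+w$. As $w=Q/(\bar rD)$ and $D\to\infty$ with $h$ in our gadget, part 2 follows.

Applying this argument with $T_e=\{0,1\}^h$ shows that $P$ is a union of disjoint fair clusters. So $P$ itself is fair, and the instance is feasible for all sets $T_e$.

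\subsubsection{The Lower Bound on the Cost}

Consider any solution. We may assume that it costs less than $9Q$, since $\rho\le9$. Let $\sigma_c$ be the size of the cluster with center $c$, or zero if there is none. Fewer than $9Q/\eta^2$ points are assigned away from their positions. The number of points at location $j$ is within $U$ of $n_j$, and at most $U$ points lie outside the locations. Hence $|\sigma_j-n_j|\le R$ for each location $j$, and $\sigma_c\le R<\pi_0$ for each other center $c$.

\paragraph{The solution determines an accepted tuple.}
By \eqref{eq:groups}, the bound on the clock group is tight in every cluster. So each $\sigma_c$ is a multiple of $S$. For a test $\tau$, fairness gives $\sum_j\lfloor\sigma_j/\pi_\tau\rfloor\ge|P_\tau|$. By \eqref{eq:floor} and \eqref{eq:groups}, some literal $j$ of $\tau$ has $\sigma_j\ge n_j+\omega$, where $\omega$ is the offset of $\tau$.

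Call $j$ \emph{true} if $\sigma_j\ge n_j+E$. We have shown that $\sigma_j\ge n_j$ for all $j$, and that every clause has a true literal. In particular, so does every variable. Since $\bar rS<E$, equation \eqref{eq:total} allows at most $V$ true literals. Thus the true literals form a satisfying assignment. Let $(\mu_1,\dots,\mu_B)$ be an accepted tuple whose open ports are the true ports.

\paragraph{The groups $(\chi,i)$ are tight.}
A cluster has room for $\sigma_c/S+\lfloor\sigma_c/\pi_\chi\rfloor$ points of group $(\chi,i)$. By \eqref{eq:floor}, this equals
\begin{equation}\label{eq:room}
\sigma_j/S+b_{j,\chi}+[\,j\text{ is an open port of color }\chi\,]\quad\text{at a location }j,\qquad \sigma_c/S\quad\text{elsewhere},
\end{equation}
where the bracket is $1$ if its condition holds and $0$ otherwise. There are $\bar r$ open ports of color $\chi$. So by \eqref{eq:groups}, these numbers add up to $|P_{(\chi,i)}|$. Every cluster therefore has exactly the number of points given by \eqref{eq:room}.

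\paragraph{The cost.}
In each block $e$ that the tuple does not hit, take $\phi$ and $\psi$ from (C) for the message $\mu_e$. They are defined at all candidate centers of the gadget, since $\mu_e\notin T_e$. In the other blocks, set all values to $\lambda/D$. There (C1) and (C2) hold trivially, and the left side of (C3) is zero. Give each location the values $\phi_\chi$ of its hub.

Fix $i\in[w]$. Give a point of group $(\chi,i)$ the \emph{value} $\psi(a)$ if it comes from item $a$, and $\phi_\chi(j)$ if it lies at location $j$. If its center is $c$, then its cost is at least its value minus $\phi_\chi(c)$. Within a block this is (C2), since pendant edges only increase distances. Across blocks it holds because the cost is at least $\Delta^z$.

Let $\Sigma=\sum_{j,\chi}b_{j,\chi}\phi_\chi(j)$. By the equality in (C1), the values of all points in the groups $(\chi,i)$ add up to
\[\sum_a\psi(a)+\lambda\big(|P|/S-\bar r\big)+\Sigma.\]
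By \eqref{eq:room} and (C1), the terms $\phi_\chi(c)$ of these points add up to at most
\[\lambda|P|/S+\Sigma+\sum_e\phi(O_{\mu_e}).\]
The difference of these two expressions is the sum over all blocks of the left side of (C3). Under the assumption of part 3, it is at least $(1-\zeta)B(\rho-o(1))rD$. Summing over $i\in[w]$ proves part 3. \qed

\section{Proof of Lemma~\ref{lem:gadget}}\label{sec:gadget}

\subsection{The Construction}

Let $m\ge64$ be the least power of two with $m^6\ge h$. Put $q=m^4$, $\nu=mq$ and $L=\nu^3$. Fix a set $\Xi\subseteq\mathbb{F}_q$ of size $m$. We read a message $\mu$ as a polynomial over $\mathbb{F}_q$ in two variables, of degree less than $m^3$ in each. Its coefficients are the bits of the message, padded with zeros.

The colors are the triples $\chi=(\chi_0,\chi_1,\chi_2)\in\mathbb{F}_q^3$, so $D=q^3$. Index the coordinates of $\mathbb{Z}^\nu$ by $\Xi\times\mathbb{F}_q$. Let $v^\mu_\chi\in\{0,1\}^\nu$ be the indicator vector of
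\[\big\{\big(\xi,\ \chi_0+\chi_1\xi+\chi_2\xi^2+\mu(\chi_1,\chi_2)\,\xi^3\big):\xi\in\Xi\big\}.\]
We say that $\mu$ and $\mu'$ \emph{share} $\chi$ if $\mu(\chi_1,\chi_2)=\mu'(\chi_1,\chi_2)$. The vectors have three properties.
\begin{enumerate}
\item[(V1)] Each $v^\mu_\chi$ has $m$ ones, and $\sum_\chi v^\mu_\chi=(D/q)\mathbf 1$. To see the latter, vary $\chi_0$.
\item[(V2)] If $\mu$ and $\mu'$ do not share $\chi$, then $\langle v^\mu_\chi,v^{\mu'}_{\chi'}\rangle\le3$ for \emph{every} $\chi'$. Indeed, the two polynomials in $\xi$ are distinct and have degree at most three.
\item[(V3)] Distinct messages share at most $2D/m$ colors. This is the Schwartz--Zippel bound, as their difference has degree less than $2q/m$.
\end{enumerate}

Let $G=[L]^\nu$ and $r=|G|$. Then $r=2^{15m^5\log m}=2^{o(h)}$. For each $x\in G$ there is a hub $o_x$, a site $p_{x,\chi}$ for each color $\chi$, and a facility $f_{x,\mu}$ owned by each message $\mu$. Form a graph with two kinds of edges:
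\begin{itemize}
\item an edge of length $1$ between $f_{x,\mu}$ and $p_{x+v^\mu_\chi,\,\chi}$, whenever $x+v^\mu_\chi\in G$;
\item edges of length $4$ from $o_x$ to every $f_{x,\mu}$ and every $p_{x,\chi}$.
\end{itemize}
The metric is the shortest-path distance, truncated at $\Delta=\lceil(20L)^{1/z}\rceil$.

For each $x$ and $\chi$, there is a \emph{hub item} of color $\chi$ at $o_x$ and a \emph{site item} of color $\chi$ at $p_{x,\chi}$. There are also two ports of color $\chi$ at $o_x$. The first belongs to $O_\mu$ if $x+v^\mu_\chi\in G$. The second belongs to $O_\mu$ if $x-v^\mu_\chi\notin G$. Equally many $x\in G$ leave $G$ under the shifts $+v^\mu_\chi$ and $-v^\mu_\chi$. So each color has exactly $r$ open ports. The set $O_\mu$ is computed by a circuit of size $r\cdot m^{O(1)}$.

\subsection{The Analysis}

Fix a message $\mu$ and write $v_\chi=v^\mu_\chi$.

\paragraph{Property (A).}
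If $x+v_\chi\in G$, move the site item at $p_{x+v_\chi,\chi}$ to $f_{x,\mu}$, and give the hub item of color $\chi$ at $o_x$ to the first port there. Otherwise move that hub item to $f_{x,\mu}$. The remaining site items are those at $p_{y,\chi}$ with $y-v_\chi\notin G$. Each goes to the second port of its color at $o_y$. At most $rm/L$ vectors $x$ have $x+v_\chi\notin G$. So the cost is at most $rD(1+32m/L)$.

\paragraph{Property (B).}
Call a coordinate of $x$ \emph{extreme} if it equals $1$ or $L$. If $x$ has no extreme coordinate, then $o_x$ has $D$ open ports. If it has exactly one, then by (V1) the number is $D+D/q$ or $D-D/q$, according as that coordinate is $1$ or $L$. These numbers do not depend on $\mu$, so at such hubs the ports are matched for free. There are at most $r(2\nu/L)^2$ other hubs, with $2D$ ports each. Matching their open ports arbitrarily costs at most $r(2\nu/L)^2\cdot2D\Delta^z=O(rD/\nu)$.

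\paragraph{The numbers in (C).}
Let $(\theta,\gamma)=(1,(3^z-1)/2)$ if $\rho=3^z$, and $(\theta,\gamma)=(0,2^{z-1})$ if $\rho=2^z$. Then $\rho=\theta+2\gamma$ and $\theta\le\gamma\le4^{z-1}$. Define the linear functions
\[H_\chi(x)=\frac{\langle x,v_\chi\rangle-\langle x,\mathbf 1\rangle/q}{m}.\]
By (V1), $\sum_\chi H_\chi=0$ and $H_\chi(v_\chi)=1-1/q$. On $G$ we have $|H_\chi|\le L-1$. Set $\lambda=4\gamma D/m$ and
\begin{align*}
\phi_\chi(o_x)&=2\gamma\big(H_\chi(x)+2/m\big),\\
\phi_\chi(f_{x,\mu'})&=2\gamma\big(H_\chi(x)+[\,\mu\text{ and }\mu'\text{ share }\chi\,]\big),\\
\phi_\chi(p_{x,\chi'})&=2\gamma H_\chi(x),\\
\psi(\text{site item at }p_{y,\chi})&=\theta+2\gamma\big(H_\chi(y)+1/q-3/m\big).
\end{align*}
The hub item of color $\chi$ at $o_x$ gets $\psi=\phi_\chi(o_x)$. All these numbers have absolute value at most $10L\le\Delta^z/2$. Property (C1) follows from $\sum_\chi H_\chi=0$ and (V3).

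\paragraph{Property (C2).}
Fix an item $a$ of color $\chi$ and $c\in C_\mu$. If $d(a,c)=\Delta$, the inequality follows from the bound on absolute values. So assume that $\hat d=d(a,c)$ is the length of a path in the graph. Define a function $g$ on all vertices, including the facilities of $\mu$, by
\[g(o_x)=g(f_{x,\mu'})=2H_\chi(x),\qquad g(p_{y,\chi'})=2H_\chi(y)+2/q-1.\]
Along the edge from $f_{x,\mu'}$ to $p_{x+v^{\mu'}_{\chi'},\,\chi'}$, the function $g$ increases by
\begin{equation}\label{eq:step}
2\langle v^{\mu'}_{\chi'},v_\chi\rangle/m-1\ \in\ [-1,1].
\end{equation}
Along an edge of length $4$ it changes by at most $1$. Hence $\hat d\ge\Lambda$, where $\Lambda=g(a)-g(c)$. There are three cases.

\emph{Case 1: $a$ is a hub item or $c$ is a hub.} If $a$ lies at $c$, both sides of (C2) are zero. Otherwise the path uses an edge of length $4$. So $\hat d\ge4$ and $\hat d\ge\Lambda+3$, which gives $\hat d^{\,z}\ge\gamma\hat d\ge\gamma(\Lambda+3)$. By the definitions, $\psi(a)-\phi_\chi(c)$ is at most $\gamma(\Lambda+4/m)$ for a hub item, and at most $\theta+\gamma(\Lambda+1)$ for a site item. Both bounds are at most $\gamma(\Lambda+3)$.

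\emph{Case 2: $a$ lies at $p_{y,\chi}$ and $c=f_{x,\mu'}$.} Put
\[J=H_\chi(y)-H_\chi(x)+1/q-3/m-[\,\mu\text{ and }\mu'\text{ share }\chi\,],\]
so that $\psi(a)-\phi_\chi(c)=\theta+2\gamma J$. We claim that $\hat d\ge2J+1$.

If $\chi$ is shared, then $\Lambda=2J+1+6/m$, and the claim holds. Otherwise $\Lambda=2J-1+6/m$. Consider the first edge of the path from $c$ to $a$. If it has length $1$, it raises $g$ by at most $6/m-1$, by \eqref{eq:step} and (V2). If it has length $4$, it leaves $g$ unchanged. In both cases its length exceeds the increase of $g$ by at least $2-6/m$. So $\hat d\ge\Lambda+2-6/m=2J+1$, as claimed.

Edges of length $1$ join facilities to sites, so $\hat d=1$ or $\hat d\ge3$. For such values, $\hat d^{\,z}\ge\theta+\gamma(\hat d-1)$. This is immediate for $z=1$. For $z=2$ it reads $(\hat d-1)(\hat d-3)\ge0$ if $\rho=9$, and $(\hat d-1)^2+1\ge0$ if $\rho=4$. Therefore $\hat d^{\,z}\ge\theta+2\gamma J$.

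\emph{Case 3: $a$ is a site item and $c$ is a site.} Here $\rho=2^z$, so $\theta=0$ and $\gamma=2^{z-1}$. We have $\hat d=0$ or $\hat d\ge2$. Hence $\hat d^{\,z}\ge\gamma\hat d\ge\gamma\Lambda\ge\psi(a)-\phi_\chi(c)$, where the last step uses $1/q\le3/m$.

\paragraph{Property (C3).}
Group the items by their destinations in (A). A site item of color $\chi$ sent to $f_{x,\mu}$ has $\psi=2\gamma H_\chi(x)+\rho-6\gamma/m$. There are at least $(1-m/L)rD$ such items. A hub item sent to $f_{x,\mu}$ has $\psi\ge2\gamma H_\chi(x)$. Each facility receives one item of each color, so the terms $H_\chi(x)$ cancel. Each of the $rD$ items sent to a port, at a hub $o$, has $\psi\ge\phi_\chi(o)-10\gamma/m$. The left side of (C3) is therefore at least
\[rD\Big(\big(1-\tfrac mL\big)\big(\rho-\tfrac{6\gamma}m\big)-\tfrac{10\gamma}m-\tfrac{4\gamma}m\Big)=(\rho-O(1/m))\,rD.\]
Since $m\to\infty$ with $h$, this completes the proof of Lemma~\ref{lem:gadget}. \qed

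\section{Constantly Many Clusters in the Overlapping Group Case}\label{sec:const}

Overlapping groups can express linear inequalities directly. This makes the grid unnecessary.

\begin{theorem}\label{thm:const}
For every $\epsilon\in(0,1)$ there is a constant $k$ with the following property. Unless $\collapse$, fair clustering with $k$ centers, overlapping groups, and $\alpha_i=1/2$, $\beta_i=0$ for all $i$ has no $(3^z-\epsilon)$-approximate compression of size $(\ell+|P|)^{O(1)}|F|^{1-\delta}$, for any fixed $\delta>0$.
\end{theorem}

\begin{proof}
Let $k\ge5$, and take a prime $p\in[ks,2ks]$. Let $f_u$ be the polynomial over $\mathbb{F}_p$ whose coefficients are the bits of $u\in\{0,1\}^s$. For $x=(e,a,b)\in\mathbb{F}_p^3$, put
\[\Enc(u)_x=\big((af_u(e)+b)\bmod p\big)\bmod k\ \in\mathbb{Z}_k.\]
If $f_u(e)\ne f_{u'}(e)$, then $(af_u(e)+b,\,af_{u'}(e)+b)$ is uniform on $\mathbb{F}_p^2$ for random $a,b$. So for $u\ne u'$ and any $g\in\mathbb{Z}_k$, the words $\Enc(u)$ and $\Enc(u')+g$ agree on at most a fraction $s/p+\lceil p/k\rceil/p\le3/k$ of the coordinates.

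Take a CNF formula of size $s^{O(1)}$ with variables $y_{x,\sigma}$ for $x\in\mathbb{F}_p^3$ and $\sigma\in\mathbb{Z}_k$, and auxiliary variables. Its satisfying assignments, restricted to the $y_{x,\sigma}$, are to be exactly those with $y_{x,\sigma}=[\Enc(u)_x=\sigma]$ for some $u\in\cL\cap\{0,1\}^s$.

\emph{The instance.} The \emph{light} elements are a joker $*$, a head $h_g$ for each $g\in\mathbb{Z}_k$, and a pair $(j,g)$ for each literal $j$ and each $g$. Let $w$ be $9k$ times their number. There are $w$ \emph{heavy} elements of each type $(x,\sigma)$. Writing $[a]$ for the indicator that a set contains the element $a$, we impose these rules on sets of elements:
\begin{align*}
[(y,g)]+[(\neg y,g)]&\le[h_g]+[*]&&\text{for each variable $y$ and each $g$},\\
{[h_g]}&\le\textstyle\sum_{j\in\tau}[(j,g)]&&\text{for each clause $\tau$ and each $g$},\\
{[a]}&\le\textstyle\sum_g[(y_{x,\sigma-g},g)]&&\text{for each heavy $a$ of type $(x,\sigma)$}.
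\end{align*}
Each rule has the form $\sum_{a\in A}[a]\le\sum_{a\in A'}[a]$. Every element $a$ gives two points $a^+$ and $a^-$. The groups are the set $P^+$ of all plus points, the set $P^-$ of all minus points, and the sets $(P^+\setminus A'^+)\cup A^-$. We include one set of the last kind for each rule, and one with $A=A'=\{a\}$ for each element $a$.

The first two groups say that exactly half of a cluster $X$ lies in $P^+$. Given this, each further group says that $|X\cap A^-|\le|X\cap A'^+|$. Hence $X$ is fair if and only if it consists of both points of each element in a set that obeys the rules.

Given $u_1,\dots,u_t$, create a center $c_{i,g}$ for each $i\in[t]$ and $g\in\mathbb{Z}_k$. It is at distance $1$ from the heavy points of the types $(x,\Enc(u_i)_x+g)$, and at distance $3$ from all other points. Any two points, and any two centers, are at distance $2$. This is a metric. Let $Q=2kp^3w$ be the number of heavy points.

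\emph{Some $u_i$ is in $\cL$.} Take a satisfying assignment for $u_i$. Give $c_{i,g}$ the head $h_g$, the pairs $(j,g)$ with $j$ true, and the heavy elements at distance $1$. Add the joker and all remaining pairs to the cluster of $c_{i,0}$. All rules hold, and the cost is at most $(1+1/k)Q$. The same partition, built from $0^s\in\cL$, shows that the instance is always feasible.

\emph{No $u_i$ is in $\cL$.} Consider a fair cluster without the joker. It contains pairs $(j,g)$ only if it contains $h_g$. If it contains $h_g$, these literals $j$ are consistent and meet every clause. So they extend to a satisfying assignment, which belongs to some string $u^g\in\cL$. Every heavy element of the cluster then has a type $(x,\Enc(u^g)_x+g)$, for one of the heads $h_g$ in the cluster.

As $u^g$ differs from every $u_i$, each head accounts for at most $3p^3w/k$ heavy elements at distance $1$ from their center. There are $k$ heads in all. The cluster with the joker has at most $p^3w$ such elements. Thus $\OPT\ge(1-4/k)3^zQ$.

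For large $k$, the ratio of the two bounds exceeds $3^z-\epsilon$. We have $\ell,|P|\le s^{O(1)}$ and $|F|=kt$. So with $t$ a large enough power of $s$, the compression would give an algorithm as in Lemma~\ref{lem:or}.
\end{proof}

\section{Streaming Lower Bound}\label{sec:stream}

In this section the algorithm knows the metric space, $P$, the groups, $\alpha$, $\beta$ and $k$ in advance, and has unlimited time. Only $F$ arrives as a stream. By the proof of Proposition~\ref{prop:upper}, one pass that stores the nearest center to each coreset point gives the factor $\rho+\epsilon$.

\begin{theorem}\label{thm:stream}
Fix $\epsilon\in(0,1)$. Consider a randomized streaming algorithm that, with probability at least $2/3$, ends with at most $k$ centers from $F$ admitting a solution of cost at most $(\rho-\epsilon)\OPT$. For infinitely many $N$, its space in bits times its number of passes is at least $N^{1-o(1)}$ on instances with $n\le N$. This holds for disjoint groups, $\beta=0$ and $k,\ell\le|P|\le N^{o(1)}$.
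\end{theorem}

\begin{proof}
In multiparty set disjointness, $B$ players hold subsets $T_1,\dots,T_B$ of a universe of size $2^h$. Either the sets are pairwise disjoint, or they have one common element and are otherwise disjoint. Deciding which with bounded error takes $\Omega(2^h/B^2)$ bits of communication on a blackboard~\cite{BJKS}.

Let $B=\lceil20/\epsilon\rceil$, and apply Lemma~\ref{lem:encode} to a circuit that accepts the tuples $(\mu,\dots,\mu)$. All the resulting instances have $n\le N$ for some $N=2^{h+o(h)}$, and $|P|=2^{o(h)}$. If there is a common element, then $\OPT\le(1+o(1))Q$. Otherwise each accepted tuple hits at most one index, so $\OPT>(\rho-\epsilon/2)Q$ for large $h$.

Player $e$ streams the centers of block $e$ and the locations attached to it, and then posts the memory of the algorithm. After the last pass, the last player computes the cheapest solution on the chosen centers and compares its cost with $(\rho-\epsilon/2)Q$. This decides disjointness. The communication is at most $B$ times the space times the number of passes, plus one bit.
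\end{proof}

\section{Conclusions and Open Questions}\label{sec:concl}

Unless $\collapse$, the reduction of \cite{BFS} to a small instance extends to general metrics at the factors $3+\epsilon$ and $9+\epsilon$, and at no factor below $3$ and $9$. Our results do not exclude better FPT approximations that keep returning to the whole set $F$.

Our constructions depend on exact fairness. What is the threshold if each constraint may be violated by one point? We also leave open the thresholds for two groups and for capacitated clustering. Finally, can the constant $k$ of Theorem~\ref{thm:const} be taken independent of $\epsilon$?

\appendix
\section{Proof of Lemma~\ref{lem:or}}

The proof combines the covering argument of \cite{FS,DvM} with an entropy bound in the style of \cite{Drucker}. Run the algorithm $s+6$ times independently, and combine the queries into one query of a fixed length $b=o(t)$. A tuple containing a string of $\cL$ is now rejected with probability at most $2^{-s-6}$.

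Let $s$ be large, and let $X$ be a nonempty subset of $\{0,1\}^s\setminus\cL$. We construct a nondeterministic circuit of size $s^{O(1)}$ that accepts at least $3/8$ of $X$ and no string of $\cL$. Repeating this on the strings not yet accepted covers $\{0,1\}^s\setminus\cL$ with $O(s)$ circuits, which proves the lemma.

Choose, independently and uniformly, strings $u_i^0,u_i^1\in X$ for $i\in[t]$, a vector $x\in\{0,1\}^t$, an index $j\in[t]$, and the random bits $\omega$ of the algorithm. Let $\sigma$ be the query made on $(u_1^{x_1},\dots,u_t^{x_t})$. For a string $y$, consider the $2^{t-1}$ ways to form a tuple with $y$ in position $j$ and with $u_i^0$ or $u_i^1$ in each other position $i$. Let $N(y)$ be the number of these on which the algorithm, using $\omega$, queries $\sigma$ and rejects. Put $y_0=u_j^{x_j}$ and $y_1=u_j^{1-x_j}$. Note that $N(y_0)\ge1$.

\emph{With probability at least $9/16$, we have $N(y_1)\ge N(y_0)/3$.} Fix the strings and $\omega$. Let $A\subseteq\{0,1\}^t$ be the set of vectors that give the same query as $x$. There are at most $2^b$ queries, so $|A|\ge2^{t-b-2}$ with probability at least $3/4$. Call a coordinate \emph{biased} if the fraction of ones that $A$ has in it lies outside $[1/4,3/4]$. Such a coordinate has entropy below $0.82$. By subadditivity of entropy, at most $(b+2)/0.18\le t/4$ coordinates are biased. So $j$ is unbiased with conditional probability at least $3/4$. All tuples over $X$ are rejected, so $N(y_0)$ and $N(y_1)$ are the sizes of the two parts into which coordinate $j$ splits $A$. The claim follows.

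\emph{With probability at least $13/16$, every $y\in\cL\cap\{0,1\}^s$ has $N(y)<N(y_0)/12$.} Fix $y$, and condition on everything except the bits $x_i$ with $i\ne j$. Each query occurs with probability $2^{1-t}$ times the corresponding value of $N(y_0)$. So the conditional expectation of $N(y)/N(y_0)$ is at most the fraction of the $2^{t-1}$ tuples containing $y$ that are rejected. Averaged over $\omega$, this is at most $2^{-s-6}$. Markov's inequality and a union bound over $y$ give the claim.

Both events hold with probability at least $3/8$. The string $y_1$ is uniform on $X$, and is independent of the data that define $y_0$ and the function $N$. So we can fix these data in such a way that $N(y)\ge N(y_0)/3$ on at least $3/8$ of $X$, and $N(y)<N(y_0)/12$ on $\cL\cap\{0,1\}^s$.

Hardwire the data, the number $N(y_0)$, and the solver's reply to $\sigma$. Then $N(y)$ counts the inputs accepted by a polynomial-size circuit that can be computed from $y$. The protocol of Goldwasser and Sipser~\cite{GS} is an Arthur--Merlin protocol that accepts when such a count is at least $4a$ and rejects when it is below $a$, for a given $a$. Take $a=N(y_0)/12$, reduce the error below $2^{-s}$, and fix Arthur's coins. This gives the required circuit. \qed

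\end{document}
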